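\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Phase Desynchronization with Nearly Optimal Spacing in Pulse-coupled Networks of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase desynchronization turns a network of pulse-coupled oscillators into a periodic collision-free schedule. In an all-to-all network of $N$ oscillators, each can obtain $1/N$ of the period. On general graphs without a common clock, the known local algorithms lose a factor of two, and more when degrees are unequal. In this paper, we show that almost all of this loss is avoidable. On every undirected graph, with high probability, each oscillator with $d$ neighbors obtains one contiguous slot of $(1-\varepsilon)/(d+1)$ periods. No length above $1/(d+1)$ can be guaranteed. Convergence takes $O(\Delta\varepsilon^{-2}\log^5(n/\varepsilon))$ periods after the last oscillator is switched on, where $n$ and $\Delta$ are known bounds on the network size and the degrees. The oscillators are anonymous and exchange only pulses. We assume that they have identical frequencies, memory and private randomness, and that pulses are delay-free and timed exactly. We also prove that any partial schedule with these slot lengths can be completed by moving only oscillators within $O(\varepsilon^{-1}\log n)$ hops of the unscheduled ones. For equal slot lengths, examples show that a logarithmic radius can be necessary.
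\end{abstract}

\section{Introduction}

Pulse-coupled oscillators (PCOs) interact only through the timing of identical pulses \cite{MS}. This makes them attractive for wireless networks, where nodes must coordinate before any reliable exchange of packets is possible.

One such task is desynchronization, in which neighboring oscillators keep their firings apart. The silent interval after each firing then serves as a transmission slot, so time-division multiple access is obtained without a common clock \cite{DRPN,PHS}. The length of the interval determines the throughput of the node.

For all-to-all networks the problem is well understood. The authors in \cite{DRPN,PHS} gave algorithms that equalize the intervals between firings. Gao and Wang \cite{GW} designed a phase response that acts only in an ``effective interval'' $[0,2\pi/N)$. Its rest states have $N$ evenly spaced phases and need no further phase jumps. They call this phase desynchronization, as opposed to weak desynchronization, which is sustained by persistent jumps.

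Less is known for multi-hop networks, which were studied experimentally in \cite{DN} and, for a proportional scheduling protocol, analytically in \cite{FSGH}. To our knowledge, the best slot lengths guaranteed on all graphs, in a time independent of the diameter, are those of Motskin et al.\ \cite{MRSG} and Cornejo and Kuhn \cite{CK}. There a node obtains about $1/(2(\hat d+1))$ of the period, where $\hat d$ is the largest degree in its neighborhood. The factor two arises because a newcomer must keep its distance on both sides of each settled neighbor. Kuhn \cite{Kuhn} gave every node of degree $d$ the share $(1-\varepsilon)/(d+1)$, but as many scattered slots of a commonly numbered frame. Agreeing on such a frame is a global task.

In this paper, we obtain the share $(1-\varepsilon)/(d+1)$ as a single slot, on every graph and without a common clock. For bounded degree and fixed $\varepsilon$, the time is polylogarithmic in the network size. We use the ideal pulses of \cite{GW} and, as in the continuous model of \cite{CK}, allow memory, randomness and arbitrary switch-on times. Our mechanism is slower and more elaborate than those of \cite{MRSG,CK}. It needs bounds on the size and the degrees, and it moves settled oscillators. We also determine, up to one boundary case, how far such moves must reach when an oscillator joins an arbitrary schedule with equal slots. The main idea is to let the two ends of a link divide the sum of their effective intervals unequally.

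\section{PCO based phase desynchronization on graphs}

We begin with the model and then state the main results.

\subsection{PCO model}

The network is a simple undirected graph $G=(V,E)$ with at most $n$ nodes, $n\ge2$. We write $u\sim v$ for neighbors, $d_v$ for the degree of $v$, and $E(A)$ for the set of links inside $A\subseteq V$. All oscillators have natural period $1$. We use the normalized phase $x_v=\phi_v/2\pi\in\mathbb R/\mathbb Z$. A free-running oscillator advances at unit speed and fires at phase $0$. Pulses are instantaneous and carry no content. Every neighbor that is switched on observes their exact times.

Oscillator $v$ has a \emph{width} $w_v\in(0,1]$, and $[0,w_v)$ is its effective interval. Put $w_{uv}=w_u+w_v$.

\begin{definition}
A link $uv$ is \emph{in conflict} if
\begin{equation}\label{conflict}
x_v-x_u\in(-w_u,w_v)+\mathbb Z .
\end{equation}
\emph{Phase desynchronization} is a state of free-running oscillators with no link in conflict.
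\end{definition}

When $u$ fires, $v$ has phase $x_v-x_u$. So in phase desynchronization no oscillator receives a pulse in its effective interval, and the slots of neighbors are disjoint. For an all-to-all network of $N$ nodes with $w_v=1/N$, this is the definition in \cite{GW}.

\begin{remark}
The response of \cite{GW} is $x^+=x+l(w_v-x)$ for $x\in[0,w_v)$, where $0<l<1$. It can fail on a ring of $q\ge4$ nodes with $w_v=1/(d_v+1)=1/3$. Let the nodes fire in cyclic order at intervals $s=(1-l/3)/(q-l)<1/3$. Each jumps once per cycle and has period $1-l(1/3-s)=qs$. Hence this motion persists, with every link in conflict.
\end{remark}

\subsection{Phase desynchronization with nearly optimal spacing}

For $A\subseteq V$ define
\begin{equation}
m(A)=\sum_{v\in A}w_v+\sum_{uv\in E(A)}w_{uv},
\qquad
\lambda=\max_{A\ne\emptyset}\frac{m(A)}{|A|}.
\end{equation}
We call $\lambda$ the \emph{load}. Since $m(A)\le\sum_{v\in A}(d_v+1)w_v$, the widths $w_v=(1-\varepsilon)/(d_v+1)$ have $\lambda\le1-\varepsilon$.

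\begin{theorem}\label{repair}
If $\lambda\le1$, a phase desynchronized state exists. If $\lambda<1$, let $X\subseteq V$ and let any conflict-free phases be given on $V\setminus X$. Then there is a phase desynchronized state in which every oscillator more than
\[
R=\left\lfloor \ln n/\ln(1/\lambda)\right\rfloor
\]
hops from $X$ keeps its given phase.
\end{theorem}

\begin{theorem}\label{main}
Let $0<\varepsilon<1$. Suppose that every oscillator has memory and private randomness, and knows $\varepsilon$, $n$ and a bound $\Delta$ on the degrees, $1\le\Delta\le n$. Let the graph and the switch-on times be arbitrary but independent of the random choices. Under the mechanism of Sec.~IV, each oscillator emits at most four pulses per cycle of length $1$. With probability at least $1-1/n$, within
\[
O\!\left(\Delta\varepsilon^{-2}\log^5(n/\varepsilon)\right)
\]
periods after the last switch-on, the network enters and stays in phase desynchronization with widths $(1-\varepsilon)/(d_v+1)$. From then on each oscillator fires once per period.
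\end{theorem}

The all-to-all network on $d+1$ nodes shows that no width above $1/(d+1)$ can be guaranteed to nodes of degree $d$.

The intuition is as follows. By (\ref{conflict}), each link forbids an arc of length $w_{uv}$. If $u$ settles before $v$, then $v$ bears the whole arc. If both choose their phases during one sweep of the circle, each bears only its own effective interval. By giving one end a head start in the sweep, we can realize every division of the arc. The excess burden next to settled oscillators can thus be passed from link to link until spare capacity absorbs it.

\section{Local repair properties of phase desynchronization}

The proof of Theorem \ref{repair} rests on Theorem \ref{sweep} below. Let $F$ and $S$ be disjoint sets of oscillators. Those in $F$ have fixed phases, and each $v\in S$ has a real \emph{priority} $p_v$. For neighbors $u,v\in S$, let $c_{vu}(p)$ be the length of
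\begin{equation}\label{window}
(-w_u,w_v)\cap[p_v-p_u,\infty).
\end{equation}
For equal priorities this set is the effective interval of $v$. In general,
\begin{align}
&c_{vu}(p)=\min\{\max\{w_v+p_u-p_v,\,0\},\,w_{uv}\},\label{clip}\\
&c_{vu}(p)+c_{uv}(p)=w_{uv}.\label{conserve}
\end{align}
The \emph{burden} of $v\in S$ is
\begin{equation}\label{burden}
y_v(p)=w_v+\sum_{u\in F,\,u\sim v}w_{uv}+\sum_{u\in S,\,u\sim v}c_{vu}(p).
\end{equation}

\begin{theorem}\label{sweep}
If $y_v(p)<1$ for all $v\in S$, then any conflict-free phases on $F$ extend to conflict-free phases on $F\cup S$.
\end{theorem}

{\it Proof}: We give each $v\in S$ a phase in the real interval $[w_v,1]$. For two such phases, $x_v-x_u\in[w_v-1,1-w_u]$. So they are in conflict exactly when $x_v-x_u\in(-w_u,w_v)$ as real numbers.

Call a pair $(v,x)$ \emph{admissible} if $v\in S$ is not yet placed, $x\in[w_v,1]$, and $x$ conflicts with no fixed or placed neighbor. The admissible phases of each $v$ form a compact set. While admissible pairs exist, choose one with the smallest \emph{key} $x-p_v$ and place $v$ at $x$. This creates no conflict.

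Suppose that $v$ is never placed. Each $x\in[w_v,1]$ then falls into one of two cases.
\begin{enumerate}
\item It conflicts with a neighbor $u\in F$. For a given $u$, such $x$ have measure at most $w_{uv}$.
\item The pair $(v,x)$ was admissible until some neighbor $u\in S$ was placed. Then $x_u-p_u\le x-p_v$, and $x$ conflicts with $x_u$. So $x-x_u$ lies in (\ref{window}), and for a given $u$ such $x$ have measure at most $c_{vu}(p)$.
\end{enumerate}
Summing gives $1-w_v\le y_v(p)-w_v$, a contradiction. \hfill$\blacksquare$

\begin{remark}
With equal priorities, this is the moving knife of Dubins and Spanier \cite{DS} run on a graph. For equal widths, phase desynchronization is circular coloring, and Zhu \cite{Zhu} proved a list version under a maximum degree condition. An average degree condition was obtained algebraically for bipartite graphs in \cite{NWZ}. The ball-growing step below is familiar from local repair of colorings and orientations \cite{PS,HSV,Mend}.
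\end{remark}

To find suitable priorities, we minimize an index $P$.

\begin{lemma}\label{extend}
Let $S=V\setminus F$ and suppose that
\begin{equation}\label{hall}
m(F\cup A)-m(F)\le|A|\quad\text{for all }A\subseteq S.
\end{equation}
Then any conflict-free phases on $F$ extend to conflict-free phases on $V$.
\end{lemma}

{\it Proof}: First assume that (\ref{hall}) holds with $(1-2\eta)|A|$ on the right, for some $\eta>0$. Put
\[
b_v=1-\eta-w_v-\sum_{u\in F,\,u\sim v}w_{uv}.
\]
The assumption becomes
\begin{equation}\label{slack}
\sum_{v\in A}b_v-\sum_{uv\in E(A)}w_{uv}\ge\eta|A|,\qquad A\subseteq S.
\end{equation}
For $p\in[0,\infty)^S$ define
\[
P(p)=\sum_{v\in S}b_vp_v-\sum_{uv\in E(S)}\int_{-w_u}^{w_v}\min\{p_v,p_u+s\}\,ds,
\]
where each link is listed once, in either order. The integral has derivative $c_{vu}$ with respect to $p_v$ and $w_{uv}-c_{vu}=c_{uv}$ with respect to $p_u$. Therefore
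\[
\partial P/\partial p_v=1-\eta-y_v(p).
\]
The integral is also at most $w_{uv}(\min\{p_u,p_v\}+1)$. Applying (\ref{slack}) to $A=\{v:p_v>t\}$ and integrating over $t\ge0$, we get
\[
P(p)\ge\eta\sum_{v\in S}p_v-\sum_{uv\in E(S)}w_{uv}.
\]
Hence $P$ attains a minimum on $[0,\infty)^S$. All partial derivatives are nonnegative there, so $y_v(p)\le1-\eta$ and Theorem \ref{sweep} applies.

In general, multiply all widths by $1-2\eta$ and apply the case just proved. As $\eta\to0$, a subsequence of the resulting states converges on the torus. The limit is conflict-free for the original widths, because (\ref{conflict}) is an open condition on phases and widths. \hfill$\blacksquare$

{\it Proof of Theorem \ref{repair}}: The first statement is Lemma \ref{extend} with $F=\emptyset$. For the second, let $F_0$ be the set of oscillators more than $R$ hops from $X$. Among all sets containing $F_0$, choose an inclusion-minimal minimizer $F$ of
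\[
g(F)=|F|-m(F).
\]
The inequality $g(F\cup A)\ge g(F)$ is (\ref{hall}). So it suffices to show that $F\cap X=\emptyset$, since the given phases on $F$ then extend by Lemma \ref{extend}.

Suppose $v\in F\cap X$, and let $A_r$ be the set of members of $F$ within $r$ hops of $v$. For $0\le r\le R$, the set $A_r$ is nonempty and disjoint from $F_0$. Thus $g(F\setminus A_r)>g(F)$. Every link inside $F$ that meets $A_r$ lies inside $A_{r+1}$, so
\[
|A_r|<m(F)-m(F\setminus A_r)\le m(A_{r+1})\le\lambda|A_{r+1}|.
\]
It follows that $|A_{R+1}|>\lambda^{-(R+1)}>n$, which is impossible. \hfill$\blacksquare$

\section{Dealing with oscillators without a common clock}

A sweep requires its participants to agree on where the circle is cut. We therefore divide the network into small clusters and run a separate sweep in each. We first describe the algorithm in logical rounds, in which every oscillator broadcasts a short message to its neighbors. Sec.~IV-C realizes these rounds by pulses.

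Replacing $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$, we assume that $1/\varepsilon$ is an integer. Put $L=\lceil\log_2(n/\varepsilon)\rceil$ and
\begin{gather*}
k=\lceil10\log_2n\rceil,\quad M=\frac{16k}{\varepsilon},\quad \mu=\frac{2}{M^2},\\
\beta=\frac1{12M},\quad H=\frac k\beta,\quad \gamma=\frac{\varepsilon}{20\Delta},\quad \kappa=1-\frac\varepsilon2 .
\end{gather*}
In this section we work with the widths $w_v=\kappa/(d_v+1)$, which leave a margin for rounding.

Let $K\ge2n^2/\varepsilon$ be an integer multiple of $1/\gamma$, polynomial in $n/\varepsilon$ and fixed in Sec.~IV-C. At switch-on, $v$ draws an instant $\theta_v$ uniformly from the following period. Its \emph{ticks} are the instants $\theta_v+j/K$ modulo $1$, numbered $j=0,\dots,K-1$. It also draws a $k$-bit label and all other random values used below. For now, assume that $v$ can tell its neighbors apart and knows $\theta_u-\theta_v$ modulo $1$ for each $u\sim v$. In the first round, neighbors exchange labels and degrees.

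\subsection{Choosing clusters and priorities}

There are $k$ stages. Each starts with a set $U$ of remaining oscillators, initially $V$, selects $S\subseteq U$, and passes $U\setminus S$ to the next stage. Phases will be assigned in the reverse order of the stages. Accordingly, $y_v^S$ denotes the burden (\ref{burden}) with $F=U\setminus S$.

For $S\subseteq U$, consider the update
\begin{equation}\label{update}
p_v^+=\max\bigl\{0,\;p_v+\tau\bigl(y_v^S(p)-\kappa-\mu p_v\bigr)\bigr\},\quad v\in S,
\end{equation}
with $\tau=1/(\Delta+1)$. By (\ref{clip}) and $\mu\le1$, the second argument of the maximum is nondecreasing in every coordinate of $p$. Adding $a$ to all coordinates adds $(1-\tau\mu)a$ to it. So (\ref{update}) contracts the maximum norm by the factor $1-\tau\mu$. Its unique fixed point $p\ge0$ satisfies
\begin{equation}\label{fixed}
y_v^S(p)\le\kappa+\mu p_v,\quad\text{with equality if }p_v>0.
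\end{equation}
In particular $p_v\le(\Delta+1)/\mu$. The oscillators iterate (\ref{update}) from $0$ for $O(L/(\tau\mu))$ rounds, with rounding error at most $\tau\mu\gamma/4$ per round. This brings them within $\gamma/2$ of $p$. A last rounding gives nonnegative values $\hat p_v\in\gamma\mathbb Z$ with $|\hat p_v-p_v|\le\gamma$.

A stage consists of the following steps.
\begin{enumerate}
\item Every $z\in V$ draws an integer $r_z\ge0$ with $\Pr(r_z\ge i)=(1-\beta)^i$, capped at $H$. For $1\le i<k$, it also draws an independent uniform threshold
\[
\sigma_i(z)\in\{2iM,\dots,(2i+1)M-1\}.
\]
\item Every $v\in V$ takes as its \emph{center} the $z$ that maximizes $r_z-\dist(z,v)$, with ties broken by labels. To find it, each oscillator forwards the best record it has seen, for $H$ steps. The record carries the thresholds of $z$ and the instant $\theta_z$, which each recipient rounds to its own nearest tick. Thus $v$ obtains a tick $f_v$ within $n/(2K)$ of $\theta_z$ modulo $1$.
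\item Let $Z$ consist of the members of $U$ that have a neighbor with a different center. Put $S_1=U\setminus Z$.
\item For $i=1,\dots,k$, let $p^i$ be the fixed point of (\ref{update}) for $S_i$, and compute $\hat p^i$. If $i<k$, let $S_{i+1}$ consist of those $v\in S_i$ for which $\hat p^i_v$ is at most the threshold $\sigma_i$ of their center.
\item Select $S=S_k$, with priorities $\hat p^k$.
\end{enumerate}
Step 2 is the random-shift clustering of Miller, Peng and Xu \cite{MPX}. Step 4 is similar in spirit to trimming in expander decomposition \cite{SW}. Removing an overburdened oscillator increases the burden of its neighbors, so we must show that the removals die out.

\begin{lemma}\label{stage}
Fix $U$ and distinct labels, and ignore the cap on $r_z$. Then $\mathbb E|U\setminus S|\le|U|/2$. With probability at least $1-2^{-k}n$, all $v\in S$ satisfy
\begin{equation}\label{good}
\hat p^k_v\le2kM\quad\text{and}\quad y_v^S(\hat p^k)+\Delta\gamma<1.
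\end{equation}
\end{lemma}

{\it Proof}: Fix $v$ and put $a_z=r_z-\dist(z,v)$. For every integer $i$, $\Pr(r_z\ge i+3)\ge(1-\beta)^3\Pr(r_z\ge i)$. Condition on the other values. The probability that $a_z$ exceeds all of them by at least $3$ is then at least $(1-\beta)^3$ times the probability that $a_z$ is maximal. Summing over $z$, some $z$ leads by at least $3$ with probability at least $1-3\beta$. Such a $z$ is the center of $v$ and of all its neighbors. Hence
\begin{equation}\label{Z}
\mathbb E|Z|\le3\beta|U|=|U|/(4M).
\end{equation}

Put $S_0=U$ and $p^0=\hat p^0=0$. These satisfy (\ref{fixed}), since $y_v^U(0)\le(d_v+1)w_v=\kappa$. Define
\[
B_i=\{v\in S_i:\hat p^i_v>2iM\},\qquad
I_i=\sum c_{uv}(p^i),
\]
where the sum runs over links with $u\in S_i\setminus S_{i+1}$ and $v\in S_{i+1}$. For $i\ge1$ we have $S_i\setminus S_{i+1}\subseteq B_i$. By (\ref{conserve}), $I_i$ is the total burden that the removal adds to $S_{i+1}$ when the priorities stay at $p^i$.

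We first bound $|B_{i+1}|$ in terms of $I_i$. Let $A=\{v\in S_{i+1}:p_v^{i+1}>p_v^i\}$. When $p^i$ is replaced by $p^{i+1}$, the links inside $A$ contribute the same total burden to $A$, by (\ref{conserve}). The links from $A$ to $S_{i+1}\setminus A$ contribute no more than before, by (\ref{clip}). Since $p^{i+1}>0$ on $A$, (\ref{fixed}) gives
\begin{align*}
\sum_{v\in A}(\kappa+\mu p_v^{i+1})
&=\sum_{v\in A}y_v^{S_{i+1}}(p^{i+1})
\le\sum_{v\in A}y_v^{S_{i+1}}(p^{i})\\
&\le\sum_{v\in A}(\kappa+\mu p_v^{i})+I_i .
\end{align*}
Every $v\in B_{i+1}$ has $\hat p_v^{i+1}>(2i+2)M$ and $\hat p_v^i\le(2i+1)M-1$, so $p_v^{i+1}-p_v^i>M$. Therefore
\begin{equation}\label{B}
|B_{i+1}|\le I_i/(\mu M)=MI_i/2,\qquad 0\le i<k.
\end{equation}

Next we bound $I_i$. Clearly $I_0\le\sum_{u\in Z}d_uw_u\le|Z|$. For $i\ge1$, condition on the centers and all earlier thresholds. Suppose that a link contributes $c_{uv}(p^i)>0$ to $I_i$. Then $u\in B_i$, and $p_u^i-p_v^i<w_u\le1/2$ by (\ref{clip}). The two ends have the same center, whose threshold must satisfy
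\[
\hat p^i_v\le\sigma_i<\hat p^i_u<\hat p^i_v+1.
\]
At most one of the $M$ values of $\sigma_i$ does so. Moreover, $\hat p_v^i<\hat p_u^i$ implies $c_{uv}(p^i)\le w_u+2\gamma$. As $d_u(w_u+2\gamma)\le1$, we obtain $\mathbb EI_i\le\mathbb E|B_i|/M$.

Together with (\ref{Z}) and (\ref{B}), this yields $\mathbb E|B_i|\le2^{-i-2}|U|$ for $1\le i\le k$. Consequently
\[
\mathbb E|U\setminus S|\le\frac{|U|}{4M}+\frac{|U|}4\le\frac{|U|}2,
\]
and $\Pr(B_k\ne\emptyset)\le2^{-k}n$. If $B_k=\emptyset$, then $\hat p_v^k\le2kM$ on $S$. By (\ref{clip}) and (\ref{fixed}),
\begin{align*}
y_v^S(\hat p^k)+\Delta\gamma&\le\kappa+\mu(2kM+\gamma)+3\Delta\gamma\\
&\le1-\varepsilon/2+\varepsilon/4+\varepsilon/5<1 .
\end{align*}
This proves (\ref{good}). \hfill$\blacksquare$

\subsection{Assigning phases}

The selected sets are processed from the last stage to the first. Suppose that the stages have exhausted $V$ and that (\ref{good}) holds in each. Consider a stage for which $U\setminus S$ has already been placed.

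Each $v\in S$ chooses a \emph{nominal phase} $x\in\gamma\mathbb Z\cap[w_v,1]$, meaning that it will fire at its tick $f_v-x$. It announces both $x$ and the number of that tick. Conflicts with $U\setminus S$ are tested using true phase differences, which $v$ knows from these announcements. Conflicts inside $S$ are tested using nominal phases.

The key $t$ runs upward through $\gamma\mathbb Z\cap[-2kM,1]$. At key $t$, an unplaced $v\in S$ is a \emph{candidate} if $t+\hat p_v^k$ is admissible for it. Join two neighboring candidates if their proposed phases conflict, and place a maximal independent set of the resulting graph. We use Luby's algorithm \cite{Luby}. It finds such a set with probability at least $1-q$ in $O(\log(n/q))$ rounds of $O(\log(n/q))$-bit broadcasts.

Assume that all these calls succeed, and suppose that $v$ is never placed. By maximality, every grid point $x\in[w_v,1]$ conflicts either with a neighbor in $U\setminus S$ or with a neighbor placed at a key at most $x-\hat p^k_v$. As in Theorem \ref{sweep}, a neighbor $u$ of the first kind accounts for at most $w_{uv}/\gamma+1$ grid points. One of the second kind accounts for at most $c_{vu}(\hat p^k)/\gamma+1$. There are at least $(1-w_v)/\gamma$ grid points, so $1\le y_v^S(\hat p^k)+\Delta\gamma$, contrary to (\ref{good}). Thus all of $S$ is placed.

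Neighbors in $S$ have the same center. Their true and nominal phase differences therefore differ by at most $n/K\le\varepsilon/(2n)$. Each working width exceeds $(1-\varepsilon)/(d_v+1)$ by at least this amount. So the true phases are conflict-free for the widths in Theorem \ref{main}.

All messages can be kept to $O(L)$ bits, if each record in Step 2 is spread over $O(k)$ rounds. A stage then uses $O(kH)$ rounds for clustering, $O(k\Delta M^2L)$ for priorities, and $O(kML/\gamma)$ for its sweep. The total is a fixed number
\begin{equation}\label{T}
T=O(\Delta\varepsilon^{-2}L^5)
\end{equation}
of rounds.

\subsection{Interaction by pulses}

Splitting each message into a bounded number of pieces, we may assume that messages have $L$ bits, and (\ref{T}) still holds. Take $K$ to be a large enough polynomial in $n/\varepsilon$ that $K-6\ge2^LT$. Oscillator $v$ divides time into cycles of length $1$ starting at $\theta_v$, and emits pulses only on its ticks. The interaction mechanism is as follows.
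\begin{enumerate}
\item In a \emph{data cycle}, $v$ fires on ticks $1,2,3$ and on one tick in $\{5,\dots,K-2\}$. The last one encodes a round number and the message of that round. In a \emph{regular cycle}, $v$ fires only on the tick given by its current output.
\item A listener sorts pulses by their arrival times modulo $1/K$. Almost surely this separates the senders. Three consecutive ticks of a sender are used only at the start of a data cycle. They reveal its instant $\theta$ modulo $1$, and the fourth pulse is then decoded.
\item For each neighbor and round, $v$ stores the latest message received. From these and its fixed random values it recomputes its own $T$ messages and its output. It uses defaults where data are missing or inconsistent.
\item A round is \emph{pending} at switch-on, whenever its message changes, and whenever a new neighbor is heard. It stops being pending when its transmission begins. At the start of each cycle, $v$ transmits its lowest pending round. If there is none, the cycle is regular.
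\end{enumerate}
Recomputing a stored history in this way follows the rollback idea of Awerbuch and Varghese \cite{AV}.

{\it Proof of Theorem \ref{main}}: Let the last switch-on occur at time $0$. By time $2$, every oscillator has heard all its neighbors. Hearing a new neighbor triggers a data cycle, so by time $4$ all offsets $\theta_u-\theta_v$ are known.

We claim that from time $2t+4$ on, the messages of rounds $1,\dots,t$ are final, not pending, and stored by all neighbors. This is trivial for $t=0$. If it holds for $t-1$, the messages of round $t$ do not change after time $2t+2$, since they depend only on earlier rounds. A pending one is then the lowest pending message and is delivered within two periods. If it is not pending, its last transmission began after its last change and after all neighbors were switched on, so they receive it too. This proves the claim. From time $2T+5$ on, every cycle is regular and uses the output of the algorithm in Secs.~IV-A and IV-B.

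It remains to bound the failure probability. Two labels coincide with probability at most $n^22^{-k}$. The cap affects some $r_z$ with probability at most $kne^{-k}$. For distinct labels and uncapped values, Lemma \ref{stage} shows that (\ref{good}) fails in some stage with probability at most $kn2^{-k}$. It also shows that some oscillator remains after $k$ stages with probability at most $n2^{-k}$. These terms sum to at most $1/(2n)$. The number of calls to Luby's algorithm is polynomial in $n/\varepsilon$, so $O(L)$ rounds per call make their total failure probability at most $1/(2n)$. If no failure occurs, the final phases are conflict-free by Sec.~IV-B. \hfill$\blacksquare$

\section{Worst-case examples}

We now examine how sharp Theorem \ref{repair} is. Suppose that $v$ joins a network whose other oscillators have conflict-free phases. The \emph{repair radius} is the least $R$ such that phase desynchronization can be reached by changing only phases within $R$ hops of $v$, cf.\ \cite{Mend}. In this section all widths equal $1/N$ for a real number $N$, and $n=|V|$.

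\begin{theorem}\label{limits}
\begin{enumerate}
\item For every integer $N\ge2$, there are arbitrarily large instances with $\lambda\le1+1/N$ that admit phase desynchronization but have repair radius at least $(n-1)/(2N-2)$.
\item If $\Delta\ge3$ and $3\le N\le2\Delta-2$, there are arbitrarily large instances on trees of maximum degree $\Delta$, with $\lambda<3/N$, that have repair radius at least $\log_\Delta n-1$.
\item If $\Delta\ge3$ and $N=2\Delta-2+\eta$ with $\eta>0$, every instance of maximum degree at most $\Delta$ has repair radius at most $\lceil2/\eta\rceil$.
\end{enumerate}
\end{theorem}

{\it Proof}: Rescale the circle to length $N$, so that neighbors conflict exactly when their distance is below $1$.

1) Take a chain of $2D$ cliques of size $N$, in which consecutive cliques share one node and the others are disjoint. Then $n=2D(N-1)+1$, and a proper $N$-coloring gives phase desynchronization. If $A$ has $a_i$ nodes in the $i$th clique, then
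\[
2|E(A)|\le N\sum_{i:\,a_i\ge1}(a_i-1)\le N|A|,
\]
because spanning trees of these pieces together form a forest. So $\lambda\le1+1/N$.

In any desynchronized state each clique is evenly spaced, and hence all phases agree modulo $1$. Let $v$ be the middle shared node. Give its two sides conflict-free phases in $\mathbb Z$ and $\mathbb Z+1/2$, respectively. One side must then move entirely, including a node $D$ hops from $v$.

2) Take the tree of depth $D$ with root $v$ in which all internal nodes have degree $\Delta$. It has $n\le\Delta^{D+1}$, and $|E(A)|<|A|$ gives $\lambda<3/N$. Put $a_j=\Delta^{-j-1}$ and $s_j=(\Delta-1)a_{j+1}$. Space the children of $v$ evenly around the circle. If a node at depth $j$, $1\le j<D$, has phase $x$, space its $\Delta-1$ children evenly from $x+1+s_j$ to $x+N-1-s_j$, endpoints included. These phases are conflict-free, and consecutive children are at distance
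\[
\frac{N-2-2s_j}{\Delta-2}<2-2a_{j+1}.
\]

Suppose that a repair moves no leaf. We show by downward induction that a node at depth $j\ge1$ moves by at most $a_j$. Each of its children excludes the open arc of radius $1-a_{j+1}$ around that child's old phase. These arcs overlap and leave only points within $s_j+a_{j+1}=a_j$ of $x$, as required. Finally, $N/\Delta<2-2a_1$, so the children of $v$ exclude the whole circle. This contradiction shows that some leaf must move.

3) Let $q=\lceil2/\eta\rceil$. If no node is $q$ hops from $v$, reassign the whole component of $v$ by Theorem \ref{repair}, using $\lambda\le(\Delta+1)/N\le1$. Otherwise take a shortest path $v_0,\dots,v_q=v$ and keep all phases off it fixed. Let $Y_i$ be the compact set of phases of $v_i$ that occur in a placement of $v_0,\dots,v_i$ with no conflict among them or with the fixed nodes. Write $|Y_i|$ for its measure. Then $|Y_0|\ge N-2(\Delta-1)=\eta$.

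The phases that conflict with every point of a nonempty compact set $Y$ have measure at most $\max\{2-|Y|,0\}$. Indeed, if such a phase exists, $Y$ lies in an open arc of length $2$. Since $N\ge4$, the arcs of radius $1$ around the two extreme points of $Y$ then meet in a single arc, of length at most $2-|Y|$. For $0<i<q$, node $v_i$ has at most $\Delta-2$ fixed neighbors, so
\[
|Y_i|\ge\eta+\min\{2,|Y_{i-1}|\}.
\]
Thus $|Y_{q-1}|\ge2$, and therefore $|Y_q|\ge N-2(\Delta-1)>0$. \hfill$\blacksquare$

By Theorems \ref{repair} and \ref{limits}, under a fixed bound $\lambda\le\lambda_0$ the worst-case repair radius is $\Theta(\log n)$ when $0<\lambda_0<1$. It can be linear in $n$ when $\lambda_0>1$. For equal widths $1/N$ and a fixed degree bound $\Delta\ge4$, we obtain the following classification.
\begin{center}
\begin{tabular}{ll}
\hline
Period divided by slot length & Worst-case repair radius\\
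\hline
$N>2\Delta-2$ & $O(1)$\\
$\Delta+1<N\le2\Delta-2$ & $\Theta(\log n)$\\
$N<\Delta+1$ & a schedule may not exist\\
\hline
\end{tabular}
\end{center}
The lower bounds concern the repair of an arbitrary given schedule. They do not apply to a protocol that maintains only special schedules.

\section{Conclusions}

The spacing of all-to-all phase desynchronization carries over to every undirected graph, with $N$ replaced by the size of each oscillator's own closed neighborhood. With ideal pulses, memory, randomness and known bounds on size and degree, any fixed fraction of that spacing below one is reached in a time independent of the diameter. At load exactly $1$, which includes regular graphs with $N=\Delta+1$, we proved existence but did not determine the repair radius. It also remains open whether a memoryless phase response can match Theorem \ref{main}, and how delays and frequency drift affect it.

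\end{document}
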